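# Sparse Fourier Transform of Generalized $q$-ary Functions with Unknown Alphabet Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

A function of $n$ categorical features has a Fourier transform only after the $q_i$ categories of each feature are numbered by $\mathbb Z_{q_i}$. This labeling is arbitrary, yet it can turn one Fourier coefficient into exponentially many. We develop CatSFT, an algorithm that competes with the best of all $\prod_i q_i!$ labelings. Let $f$ be any bounded function of norm at most one, available through noisy queries, and let OPT be the least squared error of an $S$-sparse approximation under any labeling. For bounded alphabets and fixed $\gamma>0$, CatSFT uses polynomially many arithmetic operations to find a labeling and a $\mathrm{poly}(S/\varepsilon)$-sparse transform with squared error at most $(h+\gamma)\mathrm{OPT}+\varepsilon$. Here $h$ is the largest number of distinct primes dividing an alphabet size, or $2$ if that is larger. For every alphabet size $q\ge4$, the ratio $h$ is optimal, assuming the Unique Games Conjecture and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. The main tool is a single efficiently samplable distribution that locates the heavy coefficients of $f$ in all orthonormal product bases at once. For large alphabets, if $f$ is exactly $S$-sparse in an unknown orthonormal product basis, we find a product basis giving a quasi-polynomially sparse approximation, in time polynomial in the alphabet size as well.

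## 1 Introduction

Sparse Fourier transforms are used to explain models of discrete data, such as protein fitness predictors and clinical classifiers [1, 2]. Such a model is a function $f$ on $\Sigma_1\times\cdots\times\Sigma_n$, where $\Sigma_i$ is a set of $q_i$ categories. Once a *labeling* $\boldsymbol\ell$, consisting of bijections $\ell_i:\Sigma_i\to\mathbb Z_{q_i}$, is fixed, we can write

$$f(\mathbf m)=\sum_{\mathbf k\in\mathbb Z_{q_1}\times\cdots\times\mathbb Z_{q_n}}F_{\boldsymbol\ell}[\mathbf k]\prod_{i=1}^n\omega_{q_i}^{k_i\ell_i(m_i)},\qquad \omega_r=e^{2\pi\mathrm i/r}.\tag{1}$$

The GFast algorithm of Tsui, Talreja and Aghazadeh [1] computes $F_{\boldsymbol\ell}$ quickly when it is sparse with random support.

However, amino acids, chest pain types and word tokens have no natural cyclic order, and sparsity depends on the order chosen. Consider the $\pm1$ parity of the number of G and C bases in a DNA sequence. Under the order A, C, T, G it has one nonzero coefficient. Under the order A, C, G, T it has $2^n$ coefficients of equal magnitude. A poor sparse approximation may therefore reflect the encoding rather than the model. Trying every labeling takes time exponential in $n$, and the covariance of a single feature may say nothing about its labels (Section 7.1).

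In this paper we show that, for bounded alphabets, a good labeling can be learned in polynomial time together with the transform. We assume nothing about the support or the coefficients, and $f$ need not be exactly sparse.

### 1.1 Contributions

Let $q=\max_iq_i$. For bounded functions, our results are as follows.

- We construct a label-free analogue of sampling a frequency with probability proportional to $|F[\mathbf k]|^2$. It serves all orthonormal product bases simultaneously, up to a blur of $O(\log(S/\varepsilon))$ in a generalized Hamming distance. The blur does not depend on $n$ or $q$ (Theorem 1).

- We develop CatSFT, which attains error $(h+\gamma)\mathrm{OPT}+\varepsilon$ with polynomial time and sparsity for fixed $q$ and $\gamma$. We have $h=2$ whenever $q<30$. A second setting attains error $5q\,\mathrm{OPT}+\varepsilon$ with sparsity $(Sq/\varepsilon)^{O(\log q)}$. Neither sparsity bound depends on $n$ (Theorem 2).

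- For functions exactly sparse in an unknown orthonormal product basis, we find a product basis giving error $\varepsilon$ with $(nq)^{O(\log(S/\varepsilon))}$ terms. Finding it takes time polynomial in all parameters, including $q$ (Theorem 3).

- We prove that the ratio $h$ is optimal for every $q\ge4$ under the Unique Games Conjecture. For $q=4$, keeping the sparsity at $O(S)$ is NP-hard even when $\mathrm{OPT}=0$ (Theorem 4).

### 1.2 Related Work

Peeling algorithms [1, 2, 3], prefix-search algorithms [4, 5, 6] and recent dimension-independent transforms [7, 8] all take the group structure as given. In the noiseless case, a function that is sparse under an unknown labeling can be learned as a multiplicity automaton [9], which gives neither labels nor a sparse transform. Standard guarantees for dictionary learning assume many signals from a random model [10]. The related problem of finding the sparsest shift of a polynomial has hardness results [11].

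The closest algorithms come from quantum learning. Bakshi et al. [12] find the closest product state to additive error $\varepsilon$ in time $n^{\mathrm{poly}(1/\varepsilon)}$, and quasi-polynomial algorithms are known for separated finite families of product states [12, 13]. These find individual product states, whereas we need one basis that suits many terms. Learning states that are sparse in a product basis is studied in [14]. To our knowledge, no earlier polynomial-time algorithm competes with the best labeling.

Several of our ingredients are borrowed. Proposition 1 is a query version of the matrix product state learner in [12], using tensor-train truncation [15] and the estimator of [5]. Lemma 1 is a form of the fact that random measurements detect Frobenius distance [16]. We chain it as in Hellinger bounds for Bayesian prediction [17]; measuring some sites to simplify the others also appears in [18]. The decoders use the local-ratio method [19], filtering of fractional solutions [20], randomized rounding [21], random pivots [22] and multiplicative weights [23].

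## 2 Problem Setup

Inner products are $\langle f,\phi\rangle=\mathbb E f\bar\phi$ under the uniform distribution, and logarithms are natural. Let $V_i$ be the space of complex functions on $\Sigma_i$, with $q_i\ge2$. A *product function* is $u=u_1\otimes\cdots\otimes u_n$ with unit vectors $u_i\in V_i$. A *product basis* $\mathbf B$ is a tensor product of orthonormal bases $B_i$ of $V_i$.

A bijection $\ell_i$ gives the basis $\{\omega_{q_i}^{k\ell_i(\cdot)}\}_k$. Let $\mathcal B_i$ be the set of these bases, and call their elements *characters*. We identify characters that differ by a scalar.

Let $\mathrm{Err}_S(\mathbf B)$ be the least value of $\|f-\phi\|^2$ over combinations $\phi$ of at most $S$ elements of $\mathbf B$. Our benchmark is

$$\mathrm{OPT}_S=\min_{B_1\in\mathcal B_1,\dots,B_n\in\mathcal B_n}\mathrm{Err}_S(\mathbf B).$$

We also put $h=\max\{2,\ \max_i\#\{\text{primes dividing }q_i\}\}$.

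**Assumption 1.** For a known $M\ge1$:

1. $\|f\|\le1$, and $|f(\mathbf m)|\le M$ for all $\mathbf m$.
2. Each query returns $f(\mathbf m)$ plus fresh independent noise with mean zero and variance at most $M^2$.

A unit-norm function with $S$ terms in (1), observed at constant signal-to-noise ratio, satisfies this with $M=O(\sqrt S)$. Throughout, $0<\varepsilon\le1/2$, and "poly" and $O(\cdot)$ hide absolute constants. Running times count exact arithmetic operations, with Gaussian sampling and eigendecomposition as polynomial-time primitives. We do not analyze rounding errors.

For unit vectors $a,b$ and product functions $u,v$, define

$$d(a,b)=1-|\langle a,b\rangle|^2,\qquad d(u,v)=\sum_id(u_i,v_i).$$

Within one product basis, $d$ is the Hamming distance. The distance to a set is the minimum over its elements. Since $2d(a,b)=\|aa^*-bb^*\|_F^2$, the function $\sqrt d$ obeys the triangle inequality, and so

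$$d(u,u'')\le2d(u,u')+2d(u',u'').\tag{2}$$

## 3 CatSFT: Unknown Labels

CatSFT has three stages: 1) compression, 2) frequency sampling, and 3) filtering and rounding.

### 3.1 Sampling and Compression

A *tensor train* is a function $A_1(m_1)\cdots A_n(m_n)$ given by a product of matrices. Its width is their largest dimension. Values, partial inner products and norms of a tensor train are computed by matrix multiplication. We first replace $f$ by a tensor train with nearly the same coefficients in every product basis.

**Proposition 1.** *Under Assumption 1, for $0<\eta<1$, one can compute a tensor train $\tilde f$ of width at most $27n^2/\eta^2$ using $\mathrm{poly}(n,q,M,1/\eta,1/\varepsilon)$ time and nonadaptive queries. With probability at least $1-\varepsilon$, it satisfies $\|\tilde f\|\le\|f\|$ and $|\langle f-\tilde f,u\rangle|\le\eta$ for all product functions $u$.*

*Proof.* See Section 7.2.

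### 3.2 Frequency Sampling without Labels

Put $\beta=\|\tilde f\|^2$ and $\psi_0=\tilde f/\|\tilde f\|$. For $i=1,\dots,n$, with $\mathbf z$ ranging over the coordinates after $i$:

1. Form the trace-one operator $\rho_i=\mathbb E_{\mathbf z}\big[\psi_{i-1}(\cdot,\mathbf z)\psi_{i-1}(\cdot,\mathbf z)^*\big]/\|\psi_{i-1}\|^2$ on $V_i$. Record a top unit eigenvector $v_i$.
2. Draw $g_i\in V_i$ with density $\langle\rho_ig,g\rangle$ relative to the standard complex Gaussian law.
3. Set $\psi_i(\mathbf z)=\langle\psi_{i-1}(\cdot,\mathbf z),g_i\rangle$.

The output is $v=v_1\otimes\cdots\otimes v_n$, or any product function if $\beta=0$.

To perform step 2, select an eigenvector of $\rho_i$ with probability equal to its eigenvalue. Give that coordinate a uniform phase and a $\mathrm{Gamma}(2,1)$ squared modulus, and make the other coordinates standard Gaussian.

**Theorem 1.** *Under Assumption 1, let $\eta=\varepsilon/(4\sqrt S)$ and $t=48\log(1/\eta)$. With probability at least $1-\varepsilon$ over the construction of $\tilde f$, we have $\beta\le\|f\|^2$, and every orthonormal set $K$ of at most $S$ product functions satisfies*

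$$\sum_{u\in K}|\langle f,u\rangle|^2\le\beta\,\Pr_v[d(v,K)\le t]+\varepsilon.\tag{3}$$

*Constructing $\tilde f$ and drawing $v$ take $\mathrm{poly}(n,q,S,M,1/\varepsilon)$ time and queries.*

*Proof.* See Section 7.3.

### 3.3 Filtering and Rounding Decoder

We draw $v^1,\dots,v^L$ and look for a labeling whose basis is close to most of them. Some draws come from the part of $f$ that the best labeling misses, so we must be able to discard draws.

Let $\bar c_{ij}(B)$ be $d(v_i^j,B)$ rounded down to a multiple of $1/n$. Define a polytope $\mathcal P$ by the following constraints, for all $i$, $j$ and $B\in\mathcal B_i$:

$$\sum_B\mu_i(B)=1,\quad0\le y_{ij}(B)\le\mu_i(B),\quad\sum_By_{ij}(B)=1-z_j,\quad\sum_{i,B}y_{ij}(B)\bar c_{ij}(B)\le t.$$

Here $\mu_i$ is a fractional labeling of feature $i$, and $z_j$ is the extent to which draw $j$ is discarded. Writing $e_{ij}=\sum_By_{ij}(B)\,d(v_i^j,B)$, every point of $\mathcal P$ satisfies

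$$\sum_ie_{ij}\le t+1.\tag{4}$$

**Algorithm 1: CatSFT**

**Require:** $S$, $\varepsilon$, and a ratio $\kappa\in\{h+\gamma,\,5q\}$.

1. Set $\varepsilon_0=\varepsilon/(4\kappa)$ and $L=\lceil(S+\log(1/\varepsilon_0))/\varepsilon_0^2\rceil$.
2. Build the sampler of Theorem 1 with accuracy $\varepsilon_0$ and the corresponding $t$. Draw $v^1,\dots,v^L$ independently.
3. Set $J=[L]$ and give each draw a budget of $1$.
4. **While** no point of $\mathcal P$ has $z_j\le1/\kappa$ for all $j\in J$:
   - By linear programming duality, find a probability vector $w$ on $J$ with $\sum_jw_jz_j>1/\kappa$ throughout $\mathcal P$.
   - Subtract from the budgets the largest multiple of $w$ that keeps them nonnegative. Remove the exhausted draws from $J$.
5. Take a point of $\mathcal P$ with $z_j\le1/\kappa$ on $J$, and round it to a labeling (Lemma 5).
6. **Return** this labeling and the largest coefficients under it (Lemma 7).

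**Theorem 2.** *Let $f$ satisfy Assumption 1, and let $0<\gamma\le1$. With probability at least $1-\varepsilon$, CatSFT returns a labeling and a function $\hat f$ with at most $S'$ Fourier coefficients under it, such that*

$$\|f-\hat f\|^2\le\kappa\,\mathrm{OPT}_S+\varepsilon.$$

*Either of the following settings may be used:*

- *(a) $\kappa=h+\gamma$ and $S'=(Sq/\varepsilon)^{O(q^4/\gamma)}$.*
- *(b) $\kappa=5q$ and $S'=(Sq/\varepsilon)^{O(\log q)}$.*

*Finding the labeling takes $\mathrm{poly}(n,q,S,M,1/\varepsilon)$ queries and $\mathrm{poly}(n,q!,S,M,1/\varepsilon)$ time. Listing the coefficients takes $\mathrm{poly}(n,q,S',M,1/\varepsilon)$ further time and queries. All queries are nonadaptive.*

*Proof.* See Section 7.4.

## 4 CatSFT: Large Alphabets

The factor $q!$ comes from listing $\mathcal B_i$. For exactly sparse functions we can avoid it by allowing any orthonormal basis for each feature. The unknown basis may then be arbitrary too. We replace the linear program by multiplicative weights over the draws. In each round and for each feature, we cluster the vectors $v_i^j$ and fit an orthonormal basis to the cluster centers.

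**Theorem 3.** *Let $f$ satisfy Assumption 1 and have at most $S$ nonzero coefficients in some unknown product basis. Using $\mathrm{poly}(n,q,S,M,1/\varepsilon)$ time and nonadaptive queries, one can find a product basis $\mathbf B$ such that, with probability at least $1-\varepsilon$,*

$$\mathrm{Err}_{S'}(\mathbf B)\le\varepsilon\qquad\text{for }S'=(nq)^{O(\log(S/\varepsilon))}.$$

*Proof.* See Section 7.5.

## 5 Lower Bounds

Theorem 2 loses a factor in the error and enlarges the sparsity. Some loss of each kind is necessary, even without noise. Call a randomized algorithm *efficient* if it uses polynomially many bit operations in $n,S,M,1/\varepsilon$ and succeeds with probability at least $2/3$. It may read values of $f$ to any precision.

**Theorem 4.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Let all alphabets have a fixed size $q$, and fix $C\ge1$ and $0<\gamma<1$.*

- *(a) If $q\ge4$ and the Unique Games Conjecture holds, no efficient algorithm finds a labeling with $\mathrm{Err}_{S'}\le(h-\gamma)\mathrm{OPT}_S+\varepsilon$, even for $S'=(S/\varepsilon)^Ce^{\sqrt n}$. Without the conjecture, this holds with $\max\{1.36,h-1\}$ in place of $h$.*
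- *(b) If $q=4$, no efficient algorithm finds a labeling with $\mathrm{Err}_{CS}\le\varepsilon$, even when $\mathrm{OPT}_S=0$.*

*Proof.* See Section 7.6.

## 6 Conclusion and Future Work

For bounded alphabets, a sparse Fourier transform does not need to be told how to number the categories. A labeling can be learned in polynomial time at a polynomial cost in sparsity. Under the assumptions of Theorem 4, the best error ratio is determined by the number of prime factors of the alphabet size.

These are theoretical results with large exponents. They are informative when $\log(S/\varepsilon)$ is small compared with $n$, and they do not match the near-linear speed of GFast with known labels. We leave open whether the sparsity exponent must grow with $q$, whether the factor $q!$ can be avoided for labelings, and whether Theorem 3 holds with polynomial sparsity.

## 7 Appendix

### 7.1 Simple Example

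A four-letter alphabet has three balanced $\pm1$ functions $b_1,b_2,b_3$, up to sign. Up to scalars, each labeling has the basis

$$\{1,\ b_a,\ (b_{a'}+\mathrm ib_{a''})/\sqrt2,\ (b_{a'}-\mathrm ib_{a''})/\sqrt2\},\qquad\{a,a',a''\}=\{1,2,3\}.$$

Call $a$ its *type*. The function $b_a$ has one coefficient under type $a$, and two of equal magnitude under the other types. This gives the example in the introduction.

Now let $\chi_1,\chi_2,\chi_3$ be the nonconstant characters of a hidden labeling, and let $\psi_0=3^{-1/2}\sum_k\chi_k^{\otimes n}$ with $n\ge2$. Then $\rho_1$ is one third of the projection onto mean-zero functions, whatever the labeling.

The sampler breaks this tie. For $i<n$, the operator $\rho_i$ has eigenvectors $\chi_k$, with eigenvalues proportional to $\prod_{s<i}|\langle\chi_k,g_s\rangle|^2$. These are the posterior probabilities in a mixture of three product distributions. One soon dominates, and from then on the vectors $v_i$ typically equal that hidden character.

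### 7.2 Proof of Proposition 1

Let $\tau=\eta^2/(27n^2)$. On $V_1\otimes\cdots\otimes V_i$, define $R_i=\mathbb E_{\mathbf z}[f(\cdot,\mathbf z)f(\cdot,\mathbf z)^*]$. This operator is positive semidefinite with trace at most $1$.

Start with $W_0=\mathbb C$. Given an orthonormal basis of $W_{i-1}$, put $U_i=W_{i-1}\otimes V_i$. For elements $\phi,\phi'$ of an orthonormal basis of $U_i$,

$$\langle R_i\phi,\phi'\rangle=\mathbb E_{\mathbf x,\mathbf x',\mathbf z}\big[\phi(\mathbf x)\overline{f(\mathbf x,\mathbf z)}\,f(\mathbf x',\mathbf z)\overline{\phi'(\mathbf x')}\big].$$

Two noisy queries give an unbiased estimate with second moment at most $4M^4$. Average $P$ fresh pairs and take the Hermitian part. This estimates the compression of $R_i$ to $U_i$ with expected squared Frobenius error at most $4M^4(\dim U_i)^2/P$. Let $W_i$ be spanned by the eigenvectors of the estimate with eigenvalue above $2\tau$.

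Suppose the error is at most $\tau$. Then $\langle R_i\phi,\phi\rangle$ exceeds $\tau$ on unit vectors of $W_i$, so $\dim W_i\le1/\tau$. It is at most $3\tau$ on unit vectors of $U_i\ominus W_i$. By Markov's inequality and induction, a polynomial $P$ makes this hold for all $i$ with probability at least $1-\varepsilon/2$.

Let $Q_i$ project onto $W_i\otimes V_{i+1}\otimes\cdots\otimes V_n$. For a product function $u$, we have $(Q_{i-1}-Q_i)u=\phi\otimes u_{i+1}\otimes\cdots\otimes u_n$ with $\phi\in U_i\ominus W_i$ and $\|\phi\|\le1$. By Cauchy–Schwarz, its inner product with $f$ has modulus at most $\langle R_i\phi,\phi\rangle^{1/2}\le\sqrt{3\tau}$. Summing over $i$ gives

$$|\langle f-Q_nf,u\rangle|\le n\sqrt{3\tau}=\eta/3.$$

Estimate the coefficients of $Q_nf$ from uniform queries. With probability at least $1-\varepsilon/2$, this gives $f'\in W_n$ with $\|f'-Q_nf\|\le\eta/3$. Obtain $\tilde f$ by scaling $f'$ to have norm $\max\{0,\|f'\|-\eta/3\}$. Both inequalities follow.

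Each basis of $W_i$ is stored by its coordinates in $W_{i-1}\otimes V_i$, so all these functions are tensor trains of width at most $1/\tau$. No query location depends on an earlier answer. ∎

### 7.3 Proof of Theorem 1

**Lemma 1.** *Let $\rho$ be positive semidefinite with trace one and top unit eigenvector $v$. For a unit vector $u$ and a standard complex Gaussian vector $g$,*

$$\mathbb E\big[|\langle u,g\rangle|\,\langle\rho g,g\rangle^{1/2}\big]\le e^{-d(u,v)/48}.$$

*Proof.* Put $X=|\langle u,g\rangle|^2$, $Y=\langle\rho g,g\rangle$ and $\Delta=uu^*-\rho$. Both $X$ and $Y$ have mean $1$.

Work in an eigenbasis of $\Delta$, with eigenvalues $\delta_a$. They sum to zero, so $X-Y=\sum_a\delta_a(E_a-1)$, where the $E_a=|g_a|^2$ are independent standard exponentials. Hence

$$\mathbb E(X-Y)^2=\|\Delta\|_F^2,\qquad\mathbb E\,E_a(X-Y)^2=\|\Delta\|_F^2+2\delta_a^2\le3\|\Delta\|_F^2.$$

The quadratic form $X+Y$ has a nonnegative diagonal with sum $2$, and its off-diagonal terms vanish on averaging over phases. Thus $\mathbb E(X+Y)(X-Y)^2\le6\|\Delta\|_F^2$. By Cauchy–Schwarz,

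$$\|\Delta\|_F^4\le\mathbb E(\sqrt X-\sqrt Y)^2\cdot\mathbb E(\sqrt X+\sqrt Y)^2(X-Y)^2\le\big(2-2\,\mathbb E\sqrt{XY}\big)\cdot12\|\Delta\|_F^2.$$

So $\mathbb E\sqrt{XY}\le1-\|\Delta\|_F^2/24$. Finally, $vv^*$ is a nearest rank-one projection to $\rho$ in Frobenius norm, which gives $2d(u,v)=\|uu^*-vv^*\|_F^2\le4\|\Delta\|_F^2$. ∎

Condition on the conclusion of Proposition 1, and suppose $\beta>0$. Let $\mathbb E_0$ denote expectation when the $g_i$ are independent standard Gaussians, and put $g=g_1\otimes\cdots\otimes g_n$. Then

$$\mathbb E_0\langle\phi,g\rangle\overline{\langle\phi',g\rangle}=\langle\phi,\phi'\rangle\quad\text{for all }\phi,\phi'.\tag{5}$$

Since $\|\psi_i\|^2=\|\psi_{i-1}\|^2\langle\rho_ig_i,g_i\rangle$, we have $|\langle\psi_0,g\rangle|^2=\prod_i\langle\rho_ig_i,g_i\rangle$. This is the density of the sampler's law relative to $\mathbb E_0$.

Both $\rho_i$ and $v_i$ depend only on $g_1,\dots,g_{i-1}$. Integrate $g_n,\dots,g_1$ in turn and apply Lemma 1 each time. For every product function $u$, this gives

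$$\mathbb E_0\big[|\langle\psi_0,g\rangle|\,|\langle u,g\rangle|\,e^{d(u,v)/48}\big]\le1.\tag{6}$$

Let $\Pi_K$ project onto the span of $K$. Choose a unit vector $\phi=\sum_{u\in K}a_uu$ with $\langle\psi_0,\phi\rangle=\|\Pi_K\psi_0\|$, and note that $\sum|a_u|\le\sqrt S$.

Express $\langle\psi_0,\phi\rangle$ by (5), and split the expectation on the event $\mathcal E=\{d(v,K)\le t\}$. By Cauchy–Schwarz, the part on $\mathcal E$ has modulus at most $\sqrt{\Pr[\mathcal E]}$, where the probability is under the sampler's law. By (6), the remaining part has modulus at most $\sum|a_u|e^{-t/48}\le\sqrt S\eta$. Therefore

$$\|\Pi_Kf\|\le\sqrt\beta\,\|\Pi_K\psi_0\|+\sqrt S\eta\le\sqrt{\beta\Pr[\mathcal E]}+\varepsilon/2.$$

The resulting bound also holds when $\beta=0$. Since $\|\Pi_Kf\|\le1$ and $\beta\le1$, it implies (3). ∎

### 7.4 Proof of Theorem 2

We first record two properties of characters (Lemmas 2 and 3). We then show that the decoder finds a basis close to most of the useful draws (Lemmas 4 and 5). Last, we turn closeness into a sparse transform (Lemmas 6 and 7).

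We use the following tail bound. If $X$ is a sum of independent variables in $[0,1]$, then $\mathbb Ee^X\le e^{2\mathbb EX}$, so

$$\Pr[X\ge2\,\mathbb EX+s]\le e^{-s}.\tag{7}$$

**Lemma 2.** *Nonproportional characters $b,b'\in V_i$ satisfy $d(b,b')\ge\lambda:=q^{-3}$.*

*Proof.* The function $\zeta=b\overline{b'}$ is nonconstant, and its values are $q_i$-th roots of unity. At least $2(q_i-1)$ ordered pairs $x,x'$ have $\zeta(x)\ne\zeta(x')$, and distinct roots are at least $4/q_i$ apart. Hence

$$d(b,b')=\frac1{2q_i^2}\sum_{x,x'}|\zeta(x)-\zeta(x')|^2\ge\frac{16(q_i-1)}{q_i^4}\ge\lambda.\qquad∎$$

Call a set of characters *compatible* if one basis in $\mathcal B_i$ contains it. Normalize all characters to equal $1$ at a fixed symbol. Each basis in $\mathcal B_i$ is then a cyclic group of order $q_i$ under pointwise multiplication.

**Lemma 3.** *A set of characters is compatible if all its subsets of size at most $h$ are compatible.*

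*Proof.* Let $\Gamma$ be the group generated by the set. It is abelian, with exponent dividing $q_i$. Fix a prime $p\mid q_i$. Any two members lie in a cyclic group, so the subgroups generated by their $p$-parts are nested. The $p$-part of a single member therefore generates the Sylow $p$-subgroup of $\Gamma$.

Choosing one member for each prime gives at most $h$ generators of $\Gamma$. A basis containing these generators is a group, so it contains $\Gamma$. ∎

**Lemma 4.** *Let $\mathbf B^*$ come from a labeling, let $I\subseteq[L]$ satisfy $d(v^j,\mathbf B^*)\le t$ for all $j\in I$, and put $O=[L]\setminus I$. The loop in Algorithm 1 stops within $L$ rounds, and at its end $|I\setminus J|\le(\kappa-1)|O|$.*

*Proof.* Each round removes a draw. Let $\mu_i$ be the point mass at $B_i^*$. Set $y_{ij}=\mu_i$ and $z_j=0$ on $I$, and $y_{ij}=0$ and $z_j=1$ on $O$. This point lies in $\mathcal P$. Every vector $w$ used in the loop therefore has $w(O)>1/\kappa$, and so $w(I)\le(\kappa-1)w(O)$.

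The total budget removed from $I$ is thus at most $\kappa-1$ times that removed from $O$. The former is at least $|I\setminus J|$, and the latter is at most $|O|$. ∎

**Lemma 5.** *From a point of $\mathcal P$ with $z_j\le1/\kappa$ on $J$, one can find in time $\mathrm{poly}(n,q!,L)$ a labeling whose basis satisfies $d(v^j,\mathbf B)\le T$ for all $j\in J$. Here:*

- *(a) If $\kappa=h+\gamma$, then $T=8h^2(t+1)/(\gamma\lambda)$.*
- *(b) If $\kappa=5q$, then $T=40(t+1)+\log(L/\varepsilon_0)$, with failure probability at most $\varepsilon_0$.*

*Proof of (a).* Fix $i$. By Lemma 2, at most one character $b_j$ has $d(v_i^j,b_j)<\lambda/4$. Call $j\in J$ *firm* if $b_j$ exists and $\mu_i\{B:b_j\in B\}>1-1/h$. By a union bound, the characters of any $h$ firm indices are compatible. By Lemma 3, some $B_i\in\mathcal B_i$ contains all of them, and we find it by enumeration.

If $j$ is firm, $B_i$ contains the character nearest to $v_i^j$. Hence $d(v_i^j,B_i)\le e_{ij}/(1-z_j)\le2e_{ij}$.

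If $j$ is not firm, the bases at distance at least $\lambda/4$ from $v_i^j$ have $\mu_i$-mass at least $1/h$. Their $y_{ij}$-mass is at least $1/h-1/\kappa\ge\gamma/(2h^2)$, so $e_{ij}\ge\gamma\lambda/(8h^2)$.

In both cases $d(v_i^j,B_i)\le8h^2e_{ij}/(\gamma\lambda)$. Sum over $i$ and use (4).

*Proof of (b).* Fix $i$. For $j\in J$, put $r_j=\kappa e_{ij}$ and consider the ball $\{b:d(v_i^j,b)\le r_j\}$. By Markov's inequality applied to $y_{ij}$, a basis drawn from $\mu_i$ misses this ball with probability at most $z_j+1/\kappa\le2/(5q)\le1/5$.

Scan the balls by increasing $r_j$, keeping each one that is disjoint from those already kept. A basis meets at most $q$ disjoint balls, and it meets each kept ball with probability at least $4/5$. So at most $5q/4$ balls are kept, and a random basis meets all of them with probability at least $1/2$.

Every ball intersects a kept ball of no larger radius. By the triangle inequality for $\sqrt d$, the set

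$$\mathcal A_i=\{B:\ d(v_i^j,B)\le9r_j\text{ for all }j\in J\}$$

therefore has $\mu_i(\mathcal A_i)\ge1/2$.

Draw $B_i$ from $\mu_i$ conditioned on $\mathcal A_i$, independently for each $i$. Splitting $\mu_i$ into $y_{ij}$ and a remainder of mass $z_j$ gives

$$\mathbb E\,d(v_i^j,B_i)\le2(e_{ij}+9r_jz_j)\le20e_{ij}.$$

Now apply (4), (7) and a union bound over $j$. ∎

**Lemma 6.** *Let $\phi=\sum_{u\in K}a_uu$, where $|K|\le S$, $\sum|a_u|^2\le1$, and each $u$ is a product function with $d(u,\mathbf B)\le D$. Put $r=\lceil2D+\log(S/\varepsilon_0^2)\rceil$. Then $\phi$ is within $\varepsilon_0$ in norm of a combination of at most $S(enq)^r$ elements of $\mathbf B$. If $\mathbf B$ comes from a labeling and all factors $u_i$ are characters, then $S(eq^4)^r$ elements suffice.*

*Proof.* The squared moduli of the coefficients of $u$ in $\mathbf B$ form a product distribution. Its $i$-th coordinate differs from its mode with probability $d(u_i,B_i)$. By (7), the indices with more than $r$ such differences have total mass at most $\varepsilon_0^2/S$. Deleting them from each $u$ changes $\phi$ by at most $\sum|a_u|\varepsilon_0/\sqrt S\le\varepsilon_0$.

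Suppose $n'$ coordinates have $d(u_i,B_i)>0$. For any $0<\theta\le1$ with $n'\theta\le r$, the number of retained indices is at most

$$q^r\sum_{s\le r}\binom{n'}s\le q^r\theta^{-r}(1+\theta)^{n'}\le(eq/\theta)^r.$$

We may always take $\theta=1/n$. For characters, Lemma 2 gives $n'\lambda\le D$, so we may take $\theta=\lambda$. ∎

**Lemma 7.** *Given a product basis $\mathbf B$, one can find a function $\hat f$ that is $S'$-sparse in $\mathbf B$ and satisfies $\|f-\hat f\|^2\le\mathrm{Err}_{S'}(\mathbf B)+\varepsilon_0$ with probability at least $1-\varepsilon_0$. This takes $\mathrm{poly}(n,q,S',M,1/\varepsilon_0)$ time and nonadaptive queries.*

*Proof.* Apply Proposition 1 with $\eta=\varepsilon_0/(6S')$. List the coefficients of $\tilde f$ of modulus at least $\eta$ by prefix search [5]. The energy under each prefix is computable from the tensor train, and at most $\eta^{-2}$ prefixes of each length have energy at least $\eta^2$. Keep the largest $S'$ listed coefficients, or all of them if there are fewer.

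Corresponding squared coefficients of $f$ and $\tilde f$ differ in modulus by at most $2\eta$. The chosen indices thus capture all but $4S'\eta+S'\eta^2$ of the energy of the best $S'$ indices. Using the estimated values adds at most $S'\eta^2$ to the error. The total is at most $\varepsilon_0$. ∎

**Completing the proof.** Fix an optimal basis $\mathbf B^*$ and a set $K^*$ of at most $S$ of its elements with $\|f-\Pi_{K^*}f\|^2=\mathrm{OPT}_S$. Apply Theorem 1, Hoeffding's inequality and a union bound over the at most $2^S$ subsets of $K^*$. With probability at least $1-2\varepsilon_0$,

$$\|\Pi_Kf\|^2\le\frac\beta L\,\#\{j:d(v^j,K)\le t\}+2\varepsilon_0\quad\text{for all }K\subseteq K^*.\tag{8}$$

Let $I=\{j:d(v^j,K^*)\le t\}$ and $O=[L]\setminus I$. Taking $K=K^*$ and using $\beta\le\|f\|^2$ gives

$$\frac\beta L|O|\le\mathrm{OPT}_S+2\varepsilon_0.$$

Let $\mathbf B$ be the output of Lemma 5. Put $D=2t+2T$ and $K'=\{u\in K^*:d(u,\mathbf B)>D\}$. By (2), a draw within distance $t$ of $K'$ is farther than $T$ from $\mathbf B$, so it belongs to $I\setminus J$. Inequality (8) and Lemma 4 give

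$$\|\Pi_{K'}f\|^2\le(\kappa-1)(\mathrm{OPT}_S+2\varepsilon_0)+2\varepsilon_0.$$

Hence $\phi=\Pi_{K^*\setminus K'}f$ satisfies

$$\|f-\phi\|^2=\mathrm{OPT}_S+\|\Pi_{K'}f\|^2\le\kappa\,\mathrm{OPT}_S+2\kappa\varepsilon_0.$$

Apply Lemma 6 to $\phi$, and set $S'=S(eq^4)^r$. Since $\|f-\phi\|\le1$, the squared error grows by at most $3\varepsilon_0$. Lemma 7 adds $\varepsilon_0$. The additive error is $(2\kappa+4)\varepsilon_0\le\varepsilon$, and the failure probability is at most $4\varepsilon_0\le\varepsilon$.

Both $t$ and $\log(L/\varepsilon_0)$ are $O(\log(Sq/\varepsilon))$, and $h^2\log q=O(q)$. This gives the stated values of $S'$, which are known before any query is made. The algorithm solves at most $L+1$ rational linear programs of size $\mathrm{poly}(n,q!,L)$, after rounding $t$ up to an integer and $\gamma$ down to a power of two. This gives the running time. ∎

### 7.5 Proof of Theorem 3

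**Lemma 8.** *Let $a_1,\dots,a_L\in V_i$ be unit vectors with positive weights $w_j$. Let $Z$ be the minimum of $\sum_jw_jd(a_j,B)$ over all orthonormal bases $B$. A randomized $\mathrm{poly}(q,L)$-time algorithm finds a basis with expected cost at most $104Z$.*

*Proof.* Choose a remaining index $p$ as a pivot, with probability proportional to $w_p$. Remove as its cluster all remaining $j$ with $d(a_j,a_p)\le1/4$. Repeat until no index remains.

Let $W_p$ be the cluster weights, and keep the $q_i$ heaviest pivots, or all pivots if there are fewer. Find orthonormal vectors $b_p$ minimizing $\sum W_p\|a_p-b_p\|^2$ over the kept pivots. This is an orthogonal Procrustes problem, solved by a singular value decomposition. Extend these vectors to a basis $B$.

Let $B^*$ be optimal, put $s_j=\sqrt{d(a_j,B^*)}$, and let $Y=\sum_pW_ps_p^2$ over all pivots. The clustering relation is symmetric. In any round, the sums of $w_pw_js_p^2$ and of $w_pw_js_j^2$ over related remaining pairs are therefore equal. Summing conditional expectations over rounds gives $\mathbb EY=Z$.

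If $j$ lies in the cluster of $p$, then $\sqrt{d(a_j,a_p)}\le s_j+s_p$. When their nearest vectors in $B^*$ agree, this is the triangle inequality. Otherwise those two vectors are at distance $1$, so $s_j+s_p\ge1/2$. The weighted cost of moving all points to their pivots is thus at most $2Z+2Y$.

Call a pivot *good* if $s_p\le1/4$. Distinct pivots have $\sqrt d>1/2$, so good pivots have distinct nearest vectors in $B^*$. In particular, there are at most $q_i$ of them. The other pivots have total weight at most $16Y$, so the discarded pivots do too.

Match each kept good pivot to its nearest vector in $B^*$, and the other kept pivots to unused vectors. Every matched pair has $d\le16s_p^2$. With suitable phases, $\|a-b\|^2\le2d(a,b)$, so the Procrustes optimum is at most $32Y$. Since $d(a,b)\le\|a-b\|^2$, we get $\sum_pW_pd(a_p,B)\le48Y$ over all pivots. By (2), the total cost is at most $4Z+100Y$. ∎

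Set $\varepsilon_0=\varepsilon/8$ and take $L$ as in Algorithm 1. Build the sampler with accuracy $\varepsilon_1=\varepsilon_0^2/L$, so that $t=O(\log(S/\varepsilon))$. Let $K^*$ be the support of $f$ in the unknown basis $\mathbf B^*$.

If $\beta\le\varepsilon_0$, then (3) gives $\|f\|^2\le2\varepsilon_0$, and any basis works. Otherwise (3) and $\beta\le\|f\|^2$ give $\Pr[d(v,K^*)>t]\le\varepsilon_1/\beta\le\varepsilon_0/L$. So, with probability at least $1-3\varepsilon_0$, inequality (8) holds and all $L$ draws are within distance $t$ of $\mathbf B^*$.

Run $R=\lceil n\log L\rceil$ rounds. In round $s$, use the probability weights

$$w_j\propto\exp\Big(\frac1n\sum_{s'<s}d(v^j,\mathbf B^{s'})\Big).$$

For each feature, repeat Lemma 8 on the vectors $v_i^j$ a total of $O(\log(nR/\varepsilon_0))$ times, and let $B_i^s$ be the best result. With probability at least $1-\varepsilon_0$, all these results are within a factor $208$ of optimal. Then $\sum_jw_jd(v^j,\mathbf B^s)\le208t$ in every round.

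Since $e^x\le1+2x$ on $[0,1]$, the sum of the unnormalized weights grows by a factor of at most $e^{416t/n}$ per round. It starts at $L$. Thus, for every $j$,

$$\frac1R\sum_sd(v^j,\mathbf B^s)\le\frac{n\log L}R+416t\le1+416t.$$

Take each $B_i$ from an independent uniformly random round. By (7), with probability at least $1-\varepsilon_0$, every draw is within distance $T=2+832t+\log(L/\varepsilon_0)$ of $\mathbf B$.

Define $D$ and $K'$ as in Section 7.4. No draw is within distance $t$ of $K'$, so (8) gives $\|\Pi_{K'}f\|^2\le2\varepsilon_0$. Lemma 6 now gives $\mathrm{Err}_{S'}(\mathbf B)\le5\varepsilon_0$, where $S'=S(enq)^r$ and $r=O(\log(S/\varepsilon))$. ∎

### 7.6 Proof of Theorem 4

We use the following known results, for any fixed $\gamma>0$.

- Under the Unique Games Conjecture, vertex cover in $h$-uniform hypergraphs is NP-hard to approximate within $h-\gamma$ [24].
- Unconditionally, it is NP-hard within $1.36$ for $h=2$ [25], and within $h-1-\gamma$ for $h\ge3$ [26].
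- Max-Cut is NP-hard to approximate within some constant factor [27].

**Lemma 9.** *An alphabet of size $q\ge4$ has $h$ characters that are not compatible, although any $h-1$ of them are.*

*Proof.* Suppose $h=2$, and identify the alphabet with $\mathbb Z_q$. Let $b_1(x)=\omega_q^x$, and obtain $b_2$ by exchanging its values at $2$ and $3$. Both equal $1$ at $0$, and $b_1$ has order $q$. Compatibility would force $b_2=b_1^k$. Evaluating at $1$ gives $k\equiv1\pmod q$, a contradiction.

Suppose $h\ge3$, and factor $q=r_1\cdots r_h$ into coprime prime powers. Identify the alphabet with the multiset in which $x\in\prod_a\mathbb Z_{r_a}$ has multiplicity

$$1+\prod_a\big(\mathbf 1\{x_a=0\}-\mathbf 1\{x_a=1\}\big).$$

This multiset has $q$ elements, and any $h-1$ coordinates are jointly uniform on it. Those coordinates therefore extend to a bijection onto $\prod_a\mathbb Z_{r_a}\cong\mathbb Z_q$. So any $h-1$ of the functions $b_a=\omega_{r_a}^{x_a}$ are compatible characters.

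If all $h$ were compatible, their product would be a character, and its mean would have modulus $0$ or $1$. Its mean is $q^{-1}\prod_a(1-\omega_{r_a})$, which is nonzero and has modulus at most $2^h/q<1$. ∎

*Proof of (a).* Take an $h$-uniform hypergraph with vertex set $[S]$ and a nonempty edge set $E$. Create $R$ features for each edge and one tag feature for each vertex, so that $n=R|E|+S$.

Define a product function $u^x$ for each vertex $x$. If $x$ is the $a$-th vertex of an edge, $u^x$ has the factor $b_a$ of Lemma 9 on all features of that edge. On its own tag it has a nonconstant character. All its other factors are $1$.

The tags make the Fourier supports of the $u^x$ disjoint under every labeling. Let $f=S^{-1/2}\sum_xu^x$. This function is efficiently computable and satisfies Assumption 1 with $M=\sqrt S$.

Let $X^*$ be a minimum vertex cover. Each edge has at most $h-1$ vertices outside $X^*$. Some labeling therefore makes every $u^x$ with $x\notin X^*$ a single Fourier term, and $\mathrm{OPT}_S\le|X^*|/S$.

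Conversely, fix any labeling. Let $X$ consist of the vertices $x$ for which at least $R/h$ factors of $u^x$ lie outside their bases. On every edge feature, some $b_a$ lies outside the basis, so $X$ is a cover. For $x\in X$, Lemma 2 bounds the squared modulus of each coefficient of $u^x$ by $e^{-\lambda R/h}$. Hence

$$\mathrm{Err}_{S'}\ge|X|/S-S'e^{-\lambda R/h}.$$

Set $\varepsilon=\gamma/(4S)$. Since $\log S'=\sqrt{R|E|+S}+C\log(S/\varepsilon)$, a polynomially large $R$ makes the last term at most $\varepsilon$. An algorithm with error ratio $\kappa$ then gives a cover of size

$$|X|\le\kappa|X^*|+\gamma/2\le(\kappa+\gamma/2)|X^*|.$$

The cited hardness results prove (a).

*Proof of (b).* Use $b_1,b_2$ and the types from Section 7.1. Given a graph with edge set $E$, create one feature for each vertex. For each edge $\{x,x'\}$, take the two terms $b_1(m_x)b_1(m_{x'})$ and $b_2(m_x)b_2(m_{x'})$. Multiply each term by $b_1$ on its own tag feature. Let $f_0$ be the sum of all terms divided by $\sqrt{2|E|}$.

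The terms have disjoint supports under every labeling, and type $1$ is best for the tags. With such tags, an edge contributes $4$ nonzero coefficients if its endpoints have types $1$ and $2$. It contributes $5$ if both have type $1$ or both have type $2$, and at least $6$ otherwise.

The minimum sparsity is therefore $s^*=5|E|-\mathrm{maxcut}$. Moreover, a labeling with sparsity $s$ yields a cut of size at least $5|E|-s$, by separating the vertices of type $2$ from the rest.

For a constant $r$, let $f$ be the product of $r$ copies of $f_0$ on disjoint features. Sparsity multiplies across copies. Under every labeling, each nonzero coefficient of $f$ has squared modulus at least $(16|E|)^{-r}$. Take $\varepsilon$ to be half this value, and run the supposed algorithm with $S=s^r$ for each $s\le5|E|$.

When $s=s^*$, its output has exact sparsity at most $C(s^*)^r$. Some copy then has sparsity at most $C^{1/r}s^*$, which gives a cut of size at least

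$$\mathrm{maxcut}-5|E|\,(C^{1/r}-1).$$

Since $\mathrm{maxcut}\ge|E|/2$, a large constant $r$ approximates Max-Cut arbitrarily well, a contradiction. ∎
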